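\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\dnot}{\mathit{not}\,}
\newcommand{\Sem}{\mathit{Sem}}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\heads}{\mathit{heads}}
\newcommand{\facts}{\mathit{facts}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}

\title{The price of cumulativity for total 2-valued\\ extensions of the Stable Models semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Several semantics, Minimal Hypotheses among them, were designed to keep the stable models of a Normal Logic Program while adding model existence, relevance and cumulativity. We determine the least complexity at which this can be done for finite ground programs. We consider \emph{all} semantics that give each program a non-empty set of layer supported classical models which includes the stable ones and respects the Layered Remainder. If such a semantics satisfies Cut, one half of cumulativity, then its cautious reasoning is $\Delta_2^P$-hard under randomized reductions. If it also satisfies Splitting, the problem is $\Pi_2^P$-hard under such reductions. Hence, unless the Polynomial Hierarchy collapses, no cumulative semantics of this kind can be reduced in polynomial time to SAT or to the stable models of normal programs. No minimality of models or hypotheses is assumed. We give matching upper bounds, and so classify every combination of six standard properties as costing $\coNP$, $\Delta_2^P$ or $\Pi_2^P$. On programs without positive loops, all six properties can be had within $\coNP$.
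\end{abstract}

\section{Background}

Throughout, programs are finite and ground, and have no integrity constraints.

\begin{definition}[Normal Logic Program]
A program $P$ is a finite set of rules
$$h\leftarrow b_1,\dots,b_k,\dnot c_1,\dots,\dnot c_l\qquad(k,l\ge0),$$
where $h$, the $b_i$ and the $c_j$ are atoms. A rule with empty body is a \emph{fact}, and is identified with its head. We write $\heads(P)$ and $\facts(P)$ for the sets of heads and of facts of $P$. A set $M$ of atoms of $P$ is a (classical) \emph{model} if it contains the head of each rule whose body is true in $M$. An atom is \emph{entailed} if it belongs to every classical model.
\end{definition}

A model $M$ is \emph{stable} \cite{GL} iff it can be ordered so that each of its atoms has a rule whose body is true in $M$ and whose positive body atoms come earlier \cite{Fages}. The set of stable models is $\SM(P)$. The Well-Founded Model \cite{WFS} is abbreviated WFM. We call a set $D$ of atoms \emph{unfounded} if every rule with head in $D$ has a positive body atom in $D$.

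\begin{definition}[Loops and splitting sets]
The \emph{graph} of $P$ has an edge from each body atom of a rule to its head. The edge is negative if the occurrence is negated. A \emph{component} is a strongly connected component of this graph. An atom is \emph{below} a component $C$ if it lies outside $C$ and has a path into $C$. An \emph{odd loop over negation} (OLON) is a closed walk with an odd number of negative edges. $P$ is \emph{tight} if its positive edges form no cycle.

A set $U$ of atoms is a \emph{splitting set} if the rules with head in $U$ mention only atoms of $U$. These rules form the program $P_U$. The \emph{relevant part} $\mathit{Rel}_P(a)$ is $P_U$ for the least splitting set $U$ containing $a$.
\end{definition}

\begin{definition}[Layered support \cite{MH}]
For a rule $r$, let $\overline{body(r)}$ consist of the body literals whose atoms lie outside the component of the head of $r$. A model $M$ is \emph{layer supported} if each $a\in M$ has a rule $r$ with $\overline{body(r)}$ true in $M$.
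\end{definition}

\begin{definition}[Fixing truth values]
For sets of atoms $X\subseteq D$, the program $P/(D,X)$ is obtained as follows. Delete the rules with head in $D$. Delete the rules with a body literal over $D$ that is false in $X$. Erase the remaining literals over $D$. We write $P/a$ for $P/(\{a\},\{a\})$ and $P/\neg D$ for $P/(D,\emptyset)$.
\end{definition}

For a family $\mathcal M$ of sets, $a\oplus\mathcal M$ denotes $\{\{a\}\cup M:M\in\mathcal M\}$. A \emph{randomized reduction} is a probabilistic polynomial-time many-one reduction that errs with probability at most $1/3$.

\section{Motivation}

Stable models may fail to exist, and their semantics is neither relevant nor cumulative. Pinto and Pereira \cite{MH} asked for a 2-valued generalization free of these three defects, and proposed the Minimal Hypotheses (MH) semantics. Their case for cumulativity was efficiency: it allows lemmas to be stored and reused. Yet they placed reasoning under MH at the second level of the Polynomial Hierarchy, whereas cautious reasoning with stable models is $\coNP$-complete \cite{MT}. They attributed the difference to the minimality of hypotheses, and left a cheaper, non-minimal variant for future work. Abrantes and Pereira \cite{AP} later found that MH is in fact neither relevant nor cumulative, and studied a family of alternatives.

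This leaves a question that the study of individual proposals does not settle. Can \emph{any} semantics with the desired properties be as cheap as the Stable Models one? Existing solvers could then implement it through a translation. The next example shows the obstacle.

\begin{example}[A vacation with objections]\label{ex:vac}
Some friends choose between two destinations. If somebody objects to the choice they quarrel, and they settle a quarrel by going to both places.
$$\begin{array}{lll}
beach\leftarrow\dnot mountain\qquad & beach\leftarrow quarrel\qquad\qquad & peace\leftarrow\dnot quarrel\\
mountain\leftarrow\dnot beach & mountain\leftarrow quarrel &
\end{array}$$
Add one objection, $quarrel\leftarrow mountain$. Every classical model now contains $beach$, so a 2-valued semantics must conclude $beach$. Once this lemma is stored as a fact, the WFM makes $quarrel$ false and $peace$ true. A cumulative semantics that respects the WFM must therefore have concluded $peace$ to begin with.

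Now add a second objection, $quarrel\leftarrow beach$. Every classical model contains $quarrel$. If a layer supported model has to exist, $peace$ is not a consequence.
\end{example}

So $peace$ is a cautious consequence when the underlying choice problem has one solution, and is not one when it has none. This is the wrong way round for a problem in $\coNP$. Stable models escape the difficulty because the second program has none.

\subsection{Desirable Formal Properties}

A \emph{semantics} $\Sem$ assigns a set $\Sem(P)$ of sets of atoms to each program. We write $T(P)$ for the set of atoms that belong to all members of $\Sem(P)$. \emph{Cautious reasoning} is the problem of deciding, given $P$ and $a$, whether $a\in T(P)$.

\begin{definition}[Total extension]\label{def:total}
$\Sem$ is a \emph{total extension} of the Stable Models semantics if, for every $P$:
\begin{description}
\item[(B1)] $\Sem(P)$ is a non-empty set of classical models of $P$;
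\item[(B2)] $\facts(P')\subseteq M\subseteq\heads(P')$ for each $M\in\Sem(P)$ and each layered rewriting $P'$ of $P$;
\item[(B3)] $\SM(P)\subseteq\Sem(P)$;
\item[(B4)] every member of $\Sem(P)$ is layer supported.
\end{description}
\end{definition}

Layered rewritings are the programs met while computing the Layered Remainder of \cite{MH}; we recall them in Definition~\ref{def:lx}. Condition (B2) is weaker than compliance with the WFM, which \cite{MH} deliberately does not require of all models.

\begin{definition}[Six properties]\label{def:six}
Each of the following is required of all programs $P$ and atoms $a$.
\begin{description}
\item[Relevance:] $a\in T(P)$ iff $a\in T(\mathit{Rel}_P(a))$.
\item[Cut:] if $a\in T(P)$ then $T(P\cup\{a\})\subseteq T(P)$.
\item[Cautious Monotony:] if $a\in T(P)$ then $T(P)\subseteq T(P\cup\{a\})$.
\item[Splitting:] for each splitting set $U$,
$$\Sem(P)=\{X\cup Y: X\in\Sem(P_U),\ Y\in\Sem(P/(U,X))\}.$$
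\item[WFM compliance:] each member of $\Sem(P)$ contains the atoms true in the WFM and none of those false in it.
\item[OLON-free agreement:] if $P$ has no OLON then $\Sem(P)=\SM(P)$.
\end{description}
\emph{Cumulativity} is Cut together with Cautious Monotony.
\end{definition}

The first three properties come from Dix \cite{Dix1,Dix2}, in the form used in \cite{MH}. Splitting is due to Lifschitz and Turner \cite{LT}. Stable models satisfy both Cut and Splitting.

\subsection{What the Properties Cost}

\begin{theorem}[Classification]\label{thm:main}
Let $\mathcal S$ be any set of the six properties, and put
$$\mathcal K(\mathcal S)=\begin{cases}
\coNP & \text{if $\mathcal S$ does not contain Cut,}\\
\Delta_2^P & \text{if $\mathcal S$ contains Cut but not Splitting,}\\
\Pi_2^P & \text{if $\mathcal S$ contains Cut and Splitting.}
\end{cases}$$
\begin{enumerate}
\item For every total extension with the properties in $\mathcal S$, cautious reasoning is $\mathcal K(\mathcal S)$-hard. The reduction is deterministic in the first case and randomized in the other two.
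\item For some total extension with the properties in $\mathcal S$, cautious reasoning is in $\mathcal K(\mathcal S)$.
\end{enumerate}
\end{theorem}

Here $\Delta_2^P=\mathrm P^{\NP}$. Relevance with cumulativity, the combination sought in \cite{MH}, falls in the middle case. Part 1 is proved in Section~\ref{sec:lower} and part 2 in Section~\ref{sec:upper}. Theorem~\ref{thm:tight} shows that the extra cost can be avoided on tight programs.

\section{Syntactic Transformations}

\subsection{Layered Rewriting}

\begin{definition}[Layered rewriting \cite{BDFZ,MH}]\label{def:lx}
A \emph{layered rewriting} of $P$ is a program obtained from $P$ by zero or more of the following operations.
\begin{description}
\item[Positive reduction:] erase $\dnot b$ from a body, if $b$ has no rule.
\item[Layered negative reduction:] delete a rule $r$, if $\dnot b\in\overline{body(r)}$ for some fact $b$.
\item[Success:] erase the positive literal $b$ from a body, if $b$ is a fact.
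\item[Failure:] delete a rule, if one of its positive body atoms has no rule.
\item[Loop detection:] for an unfounded set $D$, delete all rules with a positive body atom in $D$.
\end{description}
\end{definition}

These are special cases of operations that preserve the WFM \cite{BDFZ}. Hence WFM compliance implies (B2).

\subsection{Fixing Truth Values}

In inductive arguments it is convenient to let a program carry a finite \emph{vocabulary} $V$ that contains its atoms. Models are then subsets of $V$, and the graph has vertex set $V$. The vocabulary of $P/(D,X)$ is $V\setminus D$, and that of $P_U$ is $U$. Fixing the values of disjoint sets can be done in any order, and $V$ itself is always a model. For $B,M\subseteq V$ we put
$$P[B,M]=P/(V\setminus B,\,M\setminus B).$$
This is the program for the atoms of $B$ when all others take their values from $M$.

\begin{lemma}[Standard facts]\label{lem:basic}
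Let $D$ be unfounded and $U$ a splitting set.
\begin{enumerate}
\item[(a)] For $a\in M$, the set $M$ is a model of $P$ iff $M\setminus\{a\}$ is a model of $P/a$. The models of $P/\neg D$ are the models of $P$ disjoint from $D$. For $X\subseteq U$ and $Y\subseteq V\setminus U$, the set $X\cup Y$ is a model of $P$ iff $X$ is a model of $P_U$ and $Y$ is a model of $P/(U,X)$.
\item[(b)] $D\cap U$ is unfounded in $P_U$. If $X\subseteq E$ and $X\cap D=\emptyset$, then $D\setminus E$ is unfounded in $P/(E,X)$.
\item[(c)] If $M\in\SM(P)$, then $M\cap B\in\SM(P[B,M])$ for every $B$. We have $\SM(P)=\SM(P/\neg D)$, and $\SM(P)=a\oplus\SM(P/a)$ for a fact $a$. Stable models satisfy Splitting.
\item[(d)] Repeatedly fixing a fact as true, or a non-empty unfounded set as false, until neither is possible, makes exactly the assignments of the WFM.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow by inspecting the surviving rules. The first three claims of (c) follow from the description of stable models by orderings, and the last is the theorem of \cite{LT}. Part (d) is the usual construction of the WFM \cite{WFS,BDFZ}.\qed
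\end{proof}

The next observation underlies the tie-breaking semantics of \cite{PY}.

\begin{lemma}[Two complementary stable models]\label{lem:tie}
Suppose the graph of $P$ is strongly connected, and $P$ has no OLON, no fact and no non-empty unfounded set. Then $V$ is the disjoint union of two stable models.
\end{lemma}
\begin{proof}
Fix an atom. For $v\in\{0,1\}$, let $V_v$ contain the atoms reached from it by a walk whose number of negative edges has parity $v$. By the assumptions on the graph this is a partition. Positive edges stay within a side, and negative edges cross.

A rule with head in $V_{1-v}$ has a non-empty body, all of whose literals are false in $V_v$. So $V_v$ is a model. Every rule with head in $V_v$ has its body true in $V_v$. The atoms of $V_v$ that cannot be derived in order with these rules form an unfounded set, so there are none.\qed
\end{proof}

\section{Lower Bounds for Every Semantics}\label{sec:lower}

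We now scale up Example~\ref{ex:vac}. The rules that make all choices true after a quarrel are an instance of the saturation technique of Eiter and Gottlob \cite{EG}. In their reductions, the minimality of models discards the saturated model. Here Cut has to do so, and for this we need the solution to be unique.

\subsection{Tests and Their Programs}

\begin{definition}[Test]
A \emph{test} is a non-empty list $\Phi=(\varphi_1,\dots,\varphi_m)$ of CNF formulas. They share a set of \emph{input} variables, and each has its own set of \emph{private} variables. Let $\beta$ assign the inputs. The test is \emph{positive} at $\beta$ if some $\varphi_j(\beta,\cdot)$ has exactly one satisfying assignment. It is \emph{negative} at $\beta$ if every $\varphi_j(\beta,\cdot)$ is unsatisfiable.
\end{definition}

\begin{lemma}[Isolation]\label{lem:iso}
From a Boolean formula $\psi(x,y)$ with $y=(y_1,\dots,y_n)$, one can compute in randomized polynomial time a test with inputs $x$ such that the following holds for each $\beta$. If $\psi(\beta,\cdot)$ is unsatisfiable, the test is negative at $\beta$. Otherwise it is positive at $\beta$ with probability at least $1-e^{-2n}$.
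\end{lemma}
\begin{proof}
We use the theorem of Valiant and Vazirani \cite{VV}, in the form of \cite[Sect.~17.4]{AB}. One can sample in polynomial time a circuit $h$ with $n$ inputs such that, for each non-empty $A\subseteq\{0,1\}^n$, with probability at least $1/(8n)$ exactly one member of $A$ satisfies $h$.

Sample $m=16n^2$ circuits $h_j$ independently. Let $\varphi_j$ be the usual CNF encoding of $\psi(x,y)\wedge h_j(y)$, with a private copy of $y$ and a private variable for each gate. This encoding preserves the number of solutions. Finally, $(1-1/(8n))^m\le e^{-2n}$.\qed
\end{proof}

For a variable $z$ we use atoms $z^0$ and $z^1$. An assignment $\alpha$ is represented by the set $[\alpha]$ of all $z^{\alpha(z)}$. For a clause $c$, let $\bar c$ contain $z^0$ for each literal $z$ of $c$, and $z^1$ for each literal $\neg z$ of $c$. Thus $\alpha$ falsifies $c$ iff $\bar c\subseteq[\alpha]$.

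\begin{definition}[Program of a test]
For a test $\Phi$ and atoms $t,f$, the program $\Gamma(\Phi;t,f)$ has the rules
$$\begin{array}{llll}
y^v\leftarrow\dnot\hat y^{1-v}\qquad & \hat y^v\leftarrow y^v\qquad\qquad & y^v\leftarrow\hat y^v & y^v\leftarrow w_j\\[2pt]
w_j\leftarrow\bar c & t\leftarrow\dnot w_j & f\leftarrow w_1,\dots,w_m\qquad &
\end{array}$$
for each $j\le m$, each private variable $y$ and clause $c$ of $\varphi_j$, and each $v\in\{0,1\}$. The atoms $w_j$ and $\hat y^v$ are new.
\end{definition}

The copies $\hat y^v$ let us manage with layered negative reduction, so that we need not assume WFM compliance.

\begin{definition}[Chain]
A \emph{chain} is a list of tests $\Phi_1,\dots,\Phi_n$, where $\Phi_i$ has inputs $x_1,\dots,x_{i-1}$. Its program is $\bigcup_i\Gamma(\Phi_i;x_i^1,x_i^0)$, where different stages share only the atoms $x_k^v$. The chain \emph{computes} $\beta\in\{0,1\}^n$ if, at the input $\beta_{<i}=(\beta_1,\dots,\beta_{i-1})$, each $\Phi_i$ is positive when $\beta_i=1$ and negative when $\beta_i=0$.
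\end{definition}

\subsection{Cut}

\begin{lemma}[Cut forces the computation]\label{lem:force}
Let $\Sem$ satisfy (B1), (B2), Cut, and at least one of (B4) and Cautious Monotony. Let $P$ be the program of a chain that computes $\beta$. Then $x_n^1\in T(P)$ iff $\beta_n=1$.
\end{lemma}
\begin{proof}
For each stage $i$ we define a set $N_i$. If $\beta_i=0$, it consists of all atoms $w_j$ of that stage. If $\beta_i=1$, select a formula $\varphi_j$ of that stage with a unique solution $\alpha$ at $\beta_{<i}$, and let $N_i=[\alpha]$. Put
$$S_i=\bigcup_{k\le i}\bigl(N_k\cup\{x_k^{\beta_k}\}\bigr).$$
Call the atoms $x_k^{1-\beta_k}$ \emph{wrong}.

\smallskip\noindent\emph{Claim 1. $P\cup S_{i-1}$ entails each atom of $N_i$.}

Let $M$ be a classical model of $P\cup S_{i-1}$, and let $\varphi_j$ belong to stage $i$. For each private variable $y$, the set $M$ contains $y^0$ or $y^1$: if $y^0\notin M$ then $\hat y^1\in M$, and so $y^1\in M$. Choose an assignment $\alpha'$ to the private variables with $[\alpha']\subseteq M$. Also $[\beta_{<i}]\subseteq M$. If $w_j\notin M$, no clause $c$ of $\varphi_j$ has $\bar c\subseteq M$, so $\alpha'$ satisfies $\varphi_j(\beta_{<i},\cdot)$.

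When $\beta_i=0$ this is impossible, so all $w_j$ are in $M$. When $\beta_i=1$, take the selected $j$. Either $w_j\notin M$ and $\alpha'=\alpha$, or $w_j\in M$ and $M$ contains every $y^v$ of $\varphi_j$. In both cases $[\alpha]\subseteq M$.

\smallskip\noindent\emph{Claim 2. Each of $P\cup S_{i-1}\cup N_i$ and $P\cup S_i$ has a layered rewriting in which, for all $k\le i$, the atom $x_k^{\beta_k}$ is a fact and $x_k^{1-\beta_k}$ has no rule.}

We treat the stages $k=1,\dots,i$ in turn. The operations used at one stage affect later stages only by deleting rules that have a wrong atom in the body.

Suppose $\beta_k=0$. All $w_j$ of stage $k$ are facts, so Success makes $x_k^0$ a fact. The atom $x_k^1$ occurs in bodies only at later stages, so it has no path to these $w_j$. Layered negative reduction therefore deletes all rules for $x_k^1$.

Suppose $\beta_k=1$, with selected $\varphi_j$ and $\alpha$. For each private variable $y$ of $\varphi_j$, Success turns the only rule for $\hat y^{\alpha(y)}$ into a fact. That atom then has no incoming edge. So layered negative reduction deletes $y^{1-\alpha(y)}\leftarrow\dnot\hat y^{\alpha(y)}$. Let $D$ consist of $w_j$, of $x_k^0$, of all these $y^{1-\alpha(y)}$ and $\hat y^{1-\alpha(y)}$, and of the wrong atoms of earlier stages. This set is now unfounded:
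\begin{itemize}
\item the remaining rules for $y^{1-\alpha(y)}$ and $\hat y^{1-\alpha(y)}$ have the other of these two atoms, or $w_j$, as body;
\item each clause $c$ of $\varphi_j$ is satisfied by $(\beta_{<k},\alpha)$, so $\bar c$ meets $D$;
\item the rule for $x_k^0$ has $w_j$ in its body;
\item the earlier wrong atoms have no rules.
\end{itemize}
Loop detection removes all rules for atoms of $D$. Positive reduction then turns $x_k^1\leftarrow\dnot w_j$ into a fact. This proves Claim 2.

\smallskip
Now add the atoms of $S_n$ to $P$ as facts, one at a time, in the order $N_1,x_1^{\beta_1},N_2,x_2^{\beta_2},\dots$ This gives programs $P=Q_0,Q_1,\dots,Q_s=P\cup S_n$. The atom added to $Q_l$ belongs to $T(Q_l)$. For atoms of $N_i$ this follows from Claim 1 and (B1), and for $x_i^{\beta_i}$ from Claim 2 and (B2). By Cut, $T(Q_{l+1})\subseteq T(Q_l)$ for every $l$. Hence $S_n\subseteq T(P)$. In particular $x_n^1\in T(P)$ if $\beta_n=1$.

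Let $\beta_n=0$. If (B4) holds, note that all $w_j$ of stage $n$ are in $T(P)$ and lie outside the component of $x_n^1$. So $x_n^1$ is in no member of $\Sem(P)$, and (B1) gives $x_n^1\notin T(P)$. If Cautious Monotony holds, then $T(P)\subseteq T(Q_s)$, and $x_n^1\notin T(Q_s)$ by Claim 2, (B2) and (B1).\qed
\end{proof}

\begin{theorem}[Cut costs $\Delta_2^P$]\label{thm:delta}
Let $\Sem$ satisfy (B1), (B2), Cut, and at least one of (B4) and Cautious Monotony. Then cautious reasoning is $\Delta_2^P$-hard under randomized reductions.
\end{theorem}
\begin{proof}
Given a formula $\psi(y_1,\dots,y_n)$, let $\beta$ be its lexicographically greatest satisfying assignment, or $0^n$ if there is none. Deciding whether $\beta_n=1$ is $\Delta_2^P$-complete \cite{Krentel}. Put
$$\psi_i(x_1,\dots,x_{i-1},y)=\psi(y)\wedge y_i\wedge\bigwedge_{k<i}(y_k\leftrightarrow x_k).$$
Then $\beta_i=1$ iff $\psi_i(\beta_{<i},\cdot)$ is satisfiable. Apply Lemma~\ref{lem:iso} to each $\psi_i$. The resulting chain computes $\beta$, except with probability at most $ne^{-2n}<1/3$. Lemma~\ref{lem:force} completes the reduction.\qed
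\end{proof}

The theorem does not use (B3). It covers every cumulative 2-valued semantics that guarantees model existence and complies with the WFM, whether or not it keeps the stable models.

\subsection{Splitting}

\begin{theorem}[Cut and Splitting cost $\Pi_2^P$]\label{thm:pi}
For every total extension with Cut and Splitting, cautious reasoning is $\Pi_2^P$-hard under randomized reductions.
\end{theorem}
\begin{proof}
Take a sentence $\forall x\,\exists y\,\psi(x,y)$ with $n$ variables in each block, and let $\Phi$ be the test of Lemma~\ref{lem:iso}. Except with probability at most $2^ne^{-2n}<1/3$, it is positive at every $\beta$ for which $\psi(\beta,\cdot)$ is satisfiable. Assume that this happens. At all other $\beta$ it is negative. Let $P$ consist of $\Gamma(\Phi;t,f)$ and the rules
$$x_i^0\leftarrow\dnot x_i^1\qquad x_i^1\leftarrow\dnot x_i^0\qquad t\leftarrow x_i^0,x_i^1\qquad(i\le n).$$
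The atoms $x_i^v$ form a splitting set $U$. By Splitting, $t\in T(P)$ iff $t\in T(P/(U,X))$ for all $X\in\Sem(P_U)$.

By (B1), each such $X$ contains at least one atom of each pair $x_i^0,x_i^1$. If it contains both atoms of some pair, then $t$ is a fact of $P/(U,X)$, and so a consequence of it. Otherwise $X=[\beta]$ for an assignment $\beta$. By (B3), every $\beta$ arises in this way. The program $P/(U,[\beta])$ is that of a one-stage chain, whose test is $\Phi$ with $\beta$ substituted. By Lemma~\ref{lem:force}, it has $t$ as a consequence iff $\psi(\beta,\cdot)$ is satisfiable. Hence $t\in T(P)$ iff the sentence is true.\qed
\end{proof}

\subsection{Consequences}

\begin{proposition}[The base cost]\label{prop:conp}
For every total extension, cautious reasoning is $\coNP$-hard.
\end{proposition}
\begin{proof}
Given a CNF formula, take the rules $z^v\leftarrow\dnot z^{1-v}$ for its variables and $t\leftarrow\bar c$ for its clauses. If the formula is unsatisfiable, $t$ is entailed. If $\alpha$ satisfies it, $[\alpha]$ is a stable model without $t$. Apply (B1) and (B3).\qed
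\end{proof}

This completes part 1 of Theorem~\ref{thm:main}.

\begin{corollary}[No translation into stable models]
Suppose the Polynomial Hierarchy does not collapse. For a semantics as in Theorem~\ref{thm:delta}, cautious reasoning is in neither $\NP$ nor $\coNP$. It therefore has no polynomial-time many-one reduction to satisfiability, to unsatisfiability, or to brave or cautious reasoning with stable models of ground normal programs. For a semantics as in Theorem~\ref{thm:pi}, it is not in $\Sigma_2^P$.
\end{corollary}
\begin{proof}
Let $\mathcal C$ be $\NP$, $\coNP$ or $\Sigma_2^P$. A problem with a randomized reduction to a member of $\mathcal C$ lies in $\mathcal C/\mathrm{poly}$: take the majority of polynomially many runs, and fix random bits that work for all inputs of the given length. Each excluded membership would thus give $\Pi_k^P\subseteq\Sigma_k^P/\mathrm{poly}$ for $k=1$ or $k=2$. By Yap's theorem \cite{Yap}, this collapses the hierarchy to level $k+2$.\qed
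\end{proof}

\section{Semantics That Meet the Bounds}\label{sec:upper}

We construct three total extensions. The semantics $\Sem_1$ has the five properties other than Cut, $\Sem_2$ has the five other than Splitting, and $\Sem_3$ has all six. Their cautious reasoning problems are in $\coNP$, $\Delta_2^P$ and $\Pi_2^P$ respectively. This gives part 2 of Theorem~\ref{thm:main}.

\subsection{Definition of $\Sem_1$ and $\Sem_3$}

The two definitions differ in one point. For $\Sem_1$, an atom is \emph{settled} if it is a fact. For $\Sem_3$, it is \emph{settled} if it is entailed. In this subsection and the next, $\Sem$ stands for either semantics.

Call $P$ \emph{prime} if it has no settled atom, no non-empty unfounded set, and no splitting set other than $\emptyset$ and $V$. For prime $P$, let $\Sem(P)$ be $\SM(P)$ if $P$ has no OLON, and the set of all classical models otherwise. For other programs we require
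\begin{align}
\Sem(P)&=a\oplus\Sem(P/a) &&\text{for $a$ settled,}\label{e1}\\
\Sem(P)&=\Sem(P/\neg D) &&\text{for $D$ unfounded,}\label{e2}\\
\Sem(P)&=\{X\cup Y:X\in\Sem(P_U),\ Y\in\Sem(P/(U,X))\} &&\text{for $U$ splitting.}\label{e3}
\end{align}
The program with empty vocabulary is prime and has the single model $\emptyset$. So the instances $D=\emptyset$, $U=\emptyset$ and $U=V$ hold trivially.

\begin{lemma}[The equations are consistent]\label{lem:conf}
There is exactly one such function $\Sem$. Each $\Sem(P)$ is a non-empty set of classical models that includes $\SM(P)$.
\end{lemma}
\begin{proof}
We use induction on $|V|$. For prime programs, non-emptiness follows from Lemma~\ref{lem:tie} or from $V$ being a model. For other programs, each non-trivial right-hand side is a non-empty set of models including $\SM(P)$, by Lemma~\ref{lem:basic}(a,c). It remains to show that any two of them agree. We may use all three equations on smaller programs.

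Let $a$ be settled. It is in no unfounded set $D$, since $V\setminus D$ is a model. It stays settled in $P/b$ for $b\ne a$, and in $P/\neg D$. If $a\in U$, it is settled in $P_U$, since a model of $P_U$ extends to a model of $P$ by adding $V\setminus U$. If $a\notin U$, it is settled in $P/(U,X)$ for every model $X$ of $P_U$. All this follows from Lemma~\ref{lem:basic}(a). Unfounded sets persist by Lemma~\ref{lem:basic}(b). There are six kinds of pairs.

\emph{Atoms $a\ne b$.} Both sides equal $a\oplus(b\oplus\Sem(P/a/b))$.

\emph{An atom $a$ and a set $D$.} Both equal $a\oplus\Sem(P/a/\neg D)$.

\emph{Sets $D$ and $D'$.} Both equal $\Sem(P/\neg(D\cup D'))$.

\emph{An atom $a$ and a splitting set $U$.} In the right-hand side of (\ref{e3}), apply (\ref{e1}) to $P_U$ if $a\in U$, and to each $P/(U,X)$ otherwise. We obtain the right-hand side of (\ref{e3}) for $P/a$ and $U\setminus\{a\}$, with $a$ added to each member. This is $a\oplus\Sem(P/a)$.

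\emph{A set $D$ and a splitting set $U$.} Apply (\ref{e2}) to $P_U$ and $D\cap U$. Every $X\in\Sem(P_U)$ then misses $D$, so (\ref{e2}) applies to $P/(U,X)$ and $D\setminus U$. We obtain the right-hand side of (\ref{e3}) for $P/\neg D$ and $U\setminus D$, which is $\Sem(P/\neg D)$.

\emph{Splitting sets $U$ and $U'$.} Let $I=U\cap U'$. Split $P_U$ along $I$, and each $P/(U,X)$ along $U'\setminus U$. The right-hand side for $U$ becomes the family of all $Z\cup Z_1\cup Z_2\cup Y$ with
\begin{gather*}
Z\in\Sem(P_I),\qquad Z_1\in\Sem(P_U/(I,Z)),\qquad Z_2\in\Sem(P_{U'}/(I,Z)),\\
Y\in\Sem(P/(U\cup U',\,Z\cup Z_1\cup Z_2)).
\end{gather*}
This description is symmetric in $U$ and $U'$.\qed
\end{proof}

Atoms that occur in no rule form an unfounded set. So, by (\ref{e2}), $\Sem(P)$ does not depend on the chosen vocabulary.

\subsection{Properties of $\Sem_1$ and $\Sem_3$}

\begin{lemma}[Storing a lemma]\label{lem:cum}
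If $a\in T(P)$, then $a\oplus\Sem(P/a)\subseteq\Sem(P)$. For $\Sem_3$, equality holds.
\end{lemma}
\begin{proof}
We use induction on $|V|$. Let $P$ be prime. By Lemma~\ref{lem:tie} it has an OLON, since otherwise $T(P)=\emptyset$. So $\Sem(P)$ consists of all classical models. The inclusion follows from Lemma~\ref{lem:basic}(a). For $\Sem_3$ this case cannot occur, as $a$ would be settled.

If $a$ is settled, use (\ref{e1}). In the remaining cases, expand $\Sem(P)$ by a non-trivial equation, for a settled $b\ne a$, a set $D$, or a splitting set $U$. All sets of models are non-empty. Hence $a\notin D$, and $a$ is a consequence of each program $Q$ in the expansion whose vocabulary contains $a$. Replace each such $\Sem(Q)$ by $a\oplus\Sem(Q/a)$. By induction this can only shrink the family, and for $\Sem_3$ it changes nothing.

In $P/a$, the atom $b$ is still settled, $D$ is still unfounded, and $U\setminus\{a\}$ is a splitting set. By the corresponding equation for $P/a$, the new family is $a\oplus\Sem(P/a)$.\qed
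\end{proof}

\begin{theorem}[The bounds $\coNP$ and $\Pi_2^P$ are attained]\label{thm:13}
$\Sem_1$ and $\Sem_3$ are total extensions with Relevance, Cautious Monotony, Splitting, WFM compliance and OLON-free agreement. $\Sem_3$ also satisfies Cut. Cautious reasoning is in $\coNP$ for $\Sem_1$ and in $\Pi_2^P$ for $\Sem_3$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:conf} gives (B1), (B3) and Splitting. Splitting and non-emptiness give $\{M\cap U:M\in\Sem(P)\}=\Sem(P_U)$, and hence Relevance. Equations (\ref{e1}) and (\ref{e2}) with Lemma~\ref{lem:basic}(d) give WFM compliance, and hence (B2).

For (B4), let $a\in M\in\Sem(P)$, and let $C$ be the component of $a$. Splitting twice gives $M\cap C\in\Sem(P[C,M])$. By (\ref{e2}), $a$ has a rule in $P[C,M]$. That rule comes from a rule $r$ of $P$ with $\overline{body(r)}$ true in $M$.

OLON-free agreement is proved by induction on $|V|$. If $P$ has a fact, a non-empty unfounded set or a non-trivial splitting set, then $\Sem$ and $\SM$ obey the same equation, by Lemma~\ref{lem:basic}(c). Otherwise no atom is entailed, by Lemma~\ref{lem:tie}, so $P$ is prime and $\Sem(P)=\SM(P)$.

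By (\ref{e1}), $\Sem(P\cup\{a\})=a\oplus\Sem(P/a)$. So Lemma~\ref{lem:cum} gives Cautious Monotony for both semantics, and Cut for $\Sem_3$.

To decide whether a given $M$ is in $\Sem(P)$, follow the equations. Equation (\ref{e3}) makes two calls, on disjoint vocabularies, so there are $O(|V|)$ calls in all. Unfounded sets, splitting sets and OLONs can be found in polynomial time, and stability can be checked in polynomial time. Settled atoms can be found in polynomial time for $\Sem_1$, and with an $\NP$ oracle for $\Sem_3$. Guessing a model that omits the query gives the stated bounds.\qed
\end{proof}

As a special case we recover, for finite programs, a theorem of Turner \cite{Turner}:
\begin{equation}\label{eq:turner}
\text{if $Q$ has no OLON and $a\in\textstyle\bigcap\SM(Q)$, then }\SM(Q)=a\oplus\SM(Q/a).
\end{equation}

\subsection{Definition of $\Sem_2$}

$\Sem_3$ looks for entailed atoms anew under each model of the lower components. To stay within $\Delta_2^P$, we instead store only lemmas that hold for the whole program.

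\begin{definition}[Local models]
$\Loc(P)$ consists of the sets $M\subseteq V$ such that, for each component $C$ of $P$:
\begin{itemize}
\item if $C$ contains no OLON of $P$, then $M\cap C\in\SM(P[C,M])$;
\item otherwise, $M\cap C$ is a classical model of $P[C,M]$ contained in $\heads(P[C,M])$.
\end{itemize}
We put $K(P)=\bigcap\Loc(P)$.
\end{definition}

Local models are layer supported classical models, and can be recognized in polynomial time. The program $P[C,M]$ depends only on the part of $M$ below $C$. Moreover, there is always an allowed value for $M\cap C$: OLON-free programs have stable models by Theorem~\ref{thm:13}, and the heads of any program form a model. Local models can thus be built one component at a time without getting stuck. In particular $\Loc(P)\ne\emptyset$, and for each splitting set $U$,
\begin{equation}\label{eq:loc}
\{M\cap U:M\in\Loc(P)\}=\Loc(P_U),\qquad K(P)\cap U=K(P_U).
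\end{equation}

Let $a$ lie in the component $C$. If $C$ contains an OLON, call $a$ \emph{safe} when $a\in\heads(P[C,M])$ for all $M\in\Loc(P)$. Otherwise, call it \emph{safe} when $a\in\bigcap\SM(P[C,M])$ for all $M\in\Loc(P)$. Every allowed value on $C$ extends to a local model, so the atoms of $K(P)$ are safe.

\begin{lemma}[Simplifying adds no local models]\label{lem:mono}
If $D$ is unfounded, then $\Loc(P/\neg D)\subseteq\Loc(P)$. If $a$ is safe, then $a\oplus\Loc(P/a)\subseteq\Loc(P)$.
\end{lemma}
\begin{proof}
Let $P'$ be the smaller program and $M'\in\Loc(P')$. Let $M$ be $M'$ in the first case and $M'\cup\{a\}$ in the second. Take a component $C$ of $P$, and let $C'$ be what remains of it in $P'$. Then $C'$ is a union of components of $P'$. So $M\cap C'$ is a model of $Q=P'[C',M']$ contained in $\heads(Q)$. If $C$ contains no OLON, then neither do these components, and $M\cap C'\in\SM(Q)$ by Splitting for stable models.

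In the first case, $Q=P[C,M]/\neg(D\cap C)$, and $D\cap C$ is unfounded in $P[C,M]$. The condition at $C$ follows from Lemma~\ref{lem:basic}.

In the second case, $Q=P[C,M]$ unless $a\in C$, so the condition holds at all other components. Let $a\in C$, so that $Q=P[C,M]/a$. By (\ref{eq:loc}), $M$ agrees below $C$ with some local model of $P$. Hence the safety of $a$ applies to $P[C,M]$. If $C$ contains an OLON, the condition at $C$ follows from Lemma~\ref{lem:basic}(a). Otherwise it follows from (\ref{eq:turner}).\qed
\end{proof}

A \emph{step} replaces $P$ by $P/\neg D$ for a non-empty unfounded $D$, or by $P/a$ for some $a\in K(P)$. Steps do not disable each other. Indeed, by Lemma~\ref{lem:mono}, an atom $a\in K(P)$ lies outside $D$, belongs to $K(P/\neg D)$, and belongs to $K(P/b)$ for every other $b\in K(P)$. Unfounded sets persist by Lemma~\ref{lem:basic}(b). So any two steps can be completed to the same program and the same assignment. Steps shrink the vocabulary. By Newman's lemma, all maximal sequences of steps therefore make the same set $A$ of atoms true and end in the same program $P^*$.

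\begin{definition}[The semantics $\Sem_2$]
$\Sem_2(P)=\{A\cup M:M\in\Loc(P^*)\}$.
\end{definition}

Thus $\Sem_2$ satisfies (\ref{e2}), and so is independent of the vocabulary. It satisfies (\ref{e1}) for all $a\in K(P)$, in particular for facts. Its set of consequences is $A$, because $K(P^*)=\emptyset$. By Lemma~\ref{lem:mono}, $\emptyset\ne\Sem_2(P)\subseteq\Loc(P)$.

\subsection{Properties of $\Sem_2$}

\begin{lemma}[Restriction and extension]\label{lem:two}
Let $U$ be a splitting set.
\begin{enumerate}
\item[(a)] $\{M\cap U:M\in\Sem_2(P)\}=\Sem_2(P_U)$.
\item[(b)] If $X\in\Sem_2(P_U)$ and $Y\in\SM(P/(U,X))$, then $X\cup Y\in\Sem_2(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are by induction on $|V|$. By (\ref{eq:loc}) and Lemma~\ref{lem:basic}(b), a step of $P$ either leaves $P_U$ unchanged or acts on it as a step of $P_U$.

(a) If $P$ has a step, take it and use induction. If it has none, then neither has $P_U$, and the claim is (\ref{eq:loc}).

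(b) We have $X\in\Loc(P_U)$, so $X\cup Y\in\Loc(P)$ by Lemma~\ref{lem:basic}(c). This suffices if $P$ has no step. Otherwise, take one. The set $X\cup Y$ agrees with the values it fixes. For an atom of $K(P)$ this is clear. For an unfounded $D$, the set $X$ misses $D$ by (\ref{e2}), and then $Y$ misses $D$ by Lemma~\ref{lem:basic}(b,c). After the step, what remains of $X$ is in $\Sem_2$ of the new lower part. What remains of $Y$ is stable for the new upper part, by Lemma~\ref{lem:basic}(c). Now use induction.\qed
\end{proof}

\begin{lemma}[Cumulativity]\label{lem:cum2}
If $b\in\bigcap\Sem_2(P)$, then $\Sem_2(P)=b\oplus\Sem_2(P/b)$.
\end{lemma}
\begin{proof}
We use induction on $|V|$, and may assume $b\notin K(P)$. It suffices to find a step of $P$ that is also a step of $P/b$. We can then take it on both sides and apply the induction hypothesis.

A non-empty unfounded set provides such a step, since it cannot contain $b$. Assume there is none. Then $K(P)\neq\emptyset$, for otherwise $P$ would have no step and no consequence. Let $C$ be the component of $b$, and $L$ the set of atoms below $C$. As $(P/b)_L=P_L$, any atom of $K(P)\cap L$ provides a common step, by (\ref{eq:loc}).

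So assume $K(P)\cap L=\emptyset$. Then $P_L$ has no step, and $\Sem_2(P_L)=\Loc(P_L)$. We show that $b$ is safe. Let $M\in\Loc(P)$, and put $X=M\cap L$, so that $X\in\Sem_2(P_L)$.

Suppose $C$ contains an OLON. By Lemma~\ref{lem:two}(a), some $M'\in\Sem_2(P)$ has $M'\cap L=X$. This $M'$ is a local model and contains $b$. Hence $b$ is a head of $P[C,M']=P[C,M]$.

Suppose $C$ contains no OLON. For each $Y\in\SM(P[C,M])$, Lemma~\ref{lem:two}(b) gives $X\cup Y\in\Sem_2(P_{L\cup C})$. Then $b\in Y$ by Lemma~\ref{lem:two}(a).

Thus $b$ is safe. By Lemma~\ref{lem:mono}, $K(P)\subseteq K(P/b)$, so any atom of $K(P)$ provides a common step.\qed
\end{proof}

\begin{theorem}[The bound $\Delta_2^P$ is attained]\label{thm:2}
$\Sem_2$ is a total extension with Relevance, Cut, Cautious Monotony, WFM compliance and OLON-free agreement. Its cautious reasoning is in $\Delta_2^P$.
\end{theorem}
\begin{proof}
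Conditions (B1) and (B4) hold because $\emptyset\ne\Sem_2(P)\subseteq\Loc(P)$. Condition (B3) is Lemma~\ref{lem:two}(b) with $U=\emptyset$. WFM compliance, and so (B2), follows from Lemma~\ref{lem:basic}(d). Relevance follows from Lemma~\ref{lem:two}(a). Cumulativity follows from Lemma~\ref{lem:cum2}, as $\Sem_2(P\cup\{b\})=b\oplus\Sem_2(P/b)$. If $P$ has no OLON, then $\Loc(P)=\SM(P)$ by Splitting for stable models, and hence $\Sem_2(P)=\SM(P)$.

Membership in $K(P)$ is in $\coNP$, and there are at most $|V|$ steps. So the set $A$ of consequences can be computed in polynomial time with an $\NP$ oracle.\qed
\end{proof}

Theorems~\ref{thm:13} and \ref{thm:2} complete the proof of Theorem~\ref{thm:main}.

\subsection{Complexity on Tight Programs}

The programs of Theorems~\ref{thm:delta} and \ref{thm:pi} have positive loops. This cannot be avoided, unless the Polynomial Hierarchy collapses. Although $\Sem_3$ is defined through entailment, on tight programs its models have short certificates.

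\begin{theorem}[No extra cost on tight programs]\label{thm:tight}
For tight $P$, deciding whether $M\in\Sem_3(P)$ is in $\NP$. Cautious reasoning under $\Sem_3$ is $\coNP$-complete on tight programs.
\end{theorem}
\begin{proof}
Fix a classical model $M$ of $P$, and write $P[B]$ for $P[B,M]$. Then $M\cap B$ is a classical model of $P[B]$. Call $B$ \emph{accepted} if $M\cap B\in\Sem_3(P[B])$. Equations (\ref{e1}) and (\ref{e3}) give two rules.
\begin{enumerate}
\item[(i)] If $P[B]$ entails $c$, then $c\in M$, and $B$ is accepted iff $B\setminus\{c\}$ is.
\item[(ii)] If $U$ is a splitting set of $P[B]$, then $B$ is accepted iff both $U$ and $B\setminus U$ are.
\end{enumerate}

Call $a\in M$ \emph{unsupported} if no rule for $a$ has its body true in $M$. A set $J$ of literals \emph{blocks} a rule if it contains the complement of one of its body literals. A \emph{refutation} is a consistent $J$ that blocks every rule of $P$ whose head $h$ has $\dnot h\in J$. An \emph{excuse} for $a$ consists of:
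\begin{itemize}
\item a set $E\ni a$ such that the graph of $P[E]$ is strongly connected and has an OLON;
\item for each $c\in E\setminus\{a\}$, a refutation $J_c$ that contains $\dnot c$ and whose literals over atoms outside $E$ are true in $M$.
\end{itemize}
Excuses have polynomial size and can be checked in polynomial time. We prove that $V$ is accepted iff every unsupported atom has an excuse.

\smallskip\noindent$\Rightarrow$: Let $a$ be unsupported. Start from $B=V$. For as long as possible, shrink $B$ by (i) with $c\ne a$, or by (ii), keeping the side that contains $a$. The set $B$ remains accepted. We maintain a refutation $J$, made of literals that are true in $M$ and lie outside $B$, with this invariant: each rule with head in $B$ either is blocked by $J$ or has all its literals outside $B$ in $J$. In the latter case the rule survives in $P[B]$.

Initially $J=\emptyset$. When using (i), add $c$ to $J$. When passing to $U$ in (ii), leave $J$ unchanged; unblocked rules with head in $U$ mention no atom of $B\setminus U$. When passing to $B\setminus U$, add all literals over $U$ that are true in $M$. The result is still a refutation: since $M$ is a model, a previously unblocked rule with head in $U\setminus M$ has a literal false in $M$, and that literal must be over $U$. The invariant is preserved in each case.

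Let $E$ be the final set. The graph of $P[E]$ is strongly connected. It has an OLON, since otherwise $M\cap E$ would be stable for $P[E]$ and $a$ would be supported. For $c\in E\setminus\{a\}$, take a model $Y$ of $P[E]$ that omits $c$. Let $J_c$ be $J$ together with all literals over $E$ that are true in $Y$. By the invariant, $J_c$ is a refutation. So $a$ has an excuse.

\smallskip\noindent$\Leftarrow$: Suppose $V$ is not accepted. By (i) and (ii) there are sets $V=B_0\supset\dots\supset B_k$, none accepted, such that $P[B_k]$ has no entailed atom and no non-trivial splitting set.

We claim that $P[B_k]$ has no OLON and that $B_k$ contains an unsupported atom $a$. If $P[B_k]$ has a non-empty unfounded set, then by tightness some atom $a$ has no rule in it. Then $\{a\}$ is a splitting set, so $B_k=\{a\}$, and $a\in M$ because $B_k$ is not accepted. Otherwise $P[B_k]$ is prime. Its classical model $M\cap B_k$ is rejected, so it has no OLON and this model is not stable. In a tight program, a model without unsupported atoms is stable \cite{Fages}. This proves the claim.

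Suppose $a$ has an excuse with set $E$. We show by induction that $E\subseteq B_i$ for all $i$. If $E\subseteq B_i$, the graph of $P[E]$ is a subgraph of that of $P[B_i]$. Being strongly connected, it lies on one side of any splitting, namely the side of $a$.

It remains to see that (i) cannot remove any $c\in E\setminus\{a\}$. Let $Y=\{d\in B_i:\dnot d\notin J_c\}$. A rule with head in $B_i\setminus Y$ has a body literal whose complement is in $J_c$. If the atom of that literal is outside $B_i$, the literal is false in $M$, and the rule does not survive in $P[B_i]$. If it is inside $B_i$, the literal is false in $Y$. So $Y$ is a model of $P[B_i]$ that omits $c$, and $c$ is not entailed.

Hence $E\subseteq B_k$, and $P[B_k]$ has an OLON, a contradiction. So $a$ has no excuse.

\smallskip
Guessing a model together with its excuses puts cautious reasoning in $\coNP$. Hardness holds because the programs of Proposition~\ref{prop:conp} are tight.\qed
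\end{proof}

\subsection{Comparisons}

Revised Stable Models \cite{RSM}, the Tight semantics \cite{TS} and MH \cite{MH} all aim at existence, relevance and cumulativity. We take layered support and layered rewriting from \cite{MH}. The closest earlier study of a whole class of such semantics is that of Abrantes and Pereira \cite{AP}. It establishes logical relations between the three properties, whereas our subject is their computational cost. Semantics obtained by repeatedly adding consequences as facts also appear in \cite{AP}, and $\Sem_2$ reuses that idea.

Adding classically entailed atoms to well-founded reasoning goes back to Schlipf \cite{Schlipf} and Dix \cite{Dix1,Dix2}. Evaluating components recursively, as $\Sem_1$ and $\Sem_3$ do, follows the tie-breaking semantics \cite{PY} and the SCC-recursive semantics of argumentation \cite{BGG}. Our three semantics serve to show that the lower bounds are exact. They are generous inside odd loops, and their models need not be minimal.

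Second-level hardness is known for particular ways of repairing the lack of stable models, such as semi-equilibrium models \cite{AEFLM}. Those semantics have a minimization built into their definition. Theorems~\ref{thm:delta} and \ref{thm:pi} assume none, and each uses a single reduction for all the semantics it covers.

Our requirement of classical models is essential. The Well-Founded Semantics is cumulative and polynomial, but 3-valued. Resource-based answer sets \cite{CF} always exist and enjoy relevance, but need not be classical models: the program $a\leftarrow\dnot a$ receives the empty set. Our lower bounds apply to neither.

\section{Conclusions and Future Work}

For total extensions of the Stable Models semantics on finite ground programs, Cut is the one property among the six that forces an increase in complexity. The other five can be had together within $\coNP$. With Cut the optimal complexity is $\Delta_2^P$, and with Cut and Splitting it is $\Pi_2^P$, hardness being under randomized reductions. Giving up the minimality of hypotheses therefore cannot yield a cumulative total extension at the first level of the Polynomial Hierarchy, unless the hierarchy collapses. Giving up positive loops can.

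Two questions remain. We do not know whether the reductions of Theorems~\ref{thm:delta} and \ref{thm:pi} can be made deterministic. It would also be useful to know how far beyond tight programs all six properties remain available within $\coNP$.

\end{document}
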